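\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Rs}{R_{\mathrm{s}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Price of Selfish Coded Placement for the Peak Rate of Caching with Arbitrary Demand Sets Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the users of a coded caching system have different interests, it is natural to fill each cache using only the files that its owner may request. Such a placement is called selfish. If it is also uncoded, it is known to increase the peak rate by a factor that can grow linearly with the number of users.

This paper shows that the loss is exponentially smaller when the placement may be coded. We consider $K$ users with arbitrary demand sets, large files of equal size, and caches of $M$ files each. First, we characterize the optimal selfish peak rate within a universal constant factor, using a linear program modeled on the cut-set bound for regenerating codes. Second, we compare selfish caches of size $(1+\epsilon)M$ with unrestricted caches of size $M$. For every $0\le\epsilon\le1$, the worst-case ratio between their optimal peak rates is $\Theta(\log(2+\min\{K,M,1/\epsilon\}))$. The ratio is bounded without extra memory if all demand sets have the same size and all files belong to the same number of them. The converse bounds cover nonlinear schemes.
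\end{abstract}

\section{Introduction}
\label{s-intro}

Coded caching lets one broadcast message serve many users, each of which removes the unwanted part with the help of its cache. In the scheme of Maddah-Ali and Niesen~\cite{mn}, referred to below as MN's scheme, this works because every user stores a part of every file. When any user may request any file, a refinement of that scheme is optimal within a factor of about two~\cite{yma}.

In practice, a user draws its requests from a limited file demand set (FDS), and it seems wasteful to store anything else. Zhang, Wang, Aggarwal, and Peleato~\cite{zwap} examined this issue for classes of users that share some common files and have unique files of their own. Two of their three schemes are \emph{selfish}, meaning that each cache depends only on its owner's FDS. The remaining one stores segments of all the files, and they proved that it has the lowest peak rate of the three when the caches are small. They also showed that it is within a factor of $8$ of optimal over a range of cache sizes. Brunero and Elia~\cite{be2} later obtained a factor of $2$ for this model under uncoded placement. Other specific structures have been studied, such as two users~\cite{cwp} and location-based content~\cite{wckc}.

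These comparisons raise a general question: how much is lost by never storing undesired content? Chang and Wang~\cite{cw} found a two-user system where the loss is about $14\%$. The closest work to ours is that of Brunero and Elia~\cite{be}, who studied a symmetric family of FDS under placement that is both selfish and uncoded. They proved that, if each file interests a fraction $\delta<1$ of the users, the coding gain stays below $1/(1-\delta)$. The resulting rate can exceed that of MN's scheme by a factor proportional to the number of users. We are not aware of an earlier characterization, even an approximate one, of selfish caching with arbitrary FDS or with coded placement for many users.

We show that most of that loss is due to the placement being uncoded. A user can store parities of its own files and treat its request as a failed node in a storage system. The server then broadcasts a little helper data from each file, and the same data repairs the requests of all the users at once. No transmission mixes different files, so nobody has to cancel a file outside its FDS.

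Several ingredients come from earlier work. Caches that mix files, combined with transmissions that do not, were used for homogeneous users in~\cite{cfl,tc,gv}. Our parities are adapted from zigzag codes~\cite{zigzag} and repair-by-transfer codes~\cite{rbt}, and the indexing of packets by vectors follows~\cite{pda}. Cut-set bounds with different numbers of broadcasts were combined in~\cite{hkd}. Our converse also uses smallest-last orderings~\cite{mb} and a rounding step in the style of~\cite{st}.

The contributions of this paper, all for the peak rate with equal file sizes and equal cache sizes, are: 1) a selfish linear scheme for arbitrary FDS; 2) a converse showing that this scheme is within a universal constant of the best selfish scheme, linear or not, with the same cache size; 3) the order of the worst-case price of selfishness, which is logarithmic in the smallest of the number of users, the cache size, and the inverse of the relative extra memory granted to the selfish users; 4) a constant price for regular FDS, which include the family in~\cite{be}. The constants are large and have not been optimized, and the schemes split files into exponentially many packets.

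Section~\ref{s-background} gives the model and the linear program. Section~\ref{s-schemes} presents the schemes and Section~\ref{s-lower} proves the lower bounds. Section~\ref{s-results} derives the main results, Section~\ref{s-example} gives a numerical example, and Section~\ref{s-conclusion} concludes. Two lemmas are proved in the Appendix.

\section{Background}
\label{s-background}

\subsection{System Model}

A server holds $N$ independent files $W_1,\ldots,W_N$, each uniform on $F$ bits. It reaches $K$ users through an error-free broadcast link. User $k$ has a nonempty demand set $S_k\subseteq[N]$, where $[N]=\{1,\ldots,N\}$. Nothing else is assumed about these sets. We write $W_A=(W_n)_{n\in A}$ and, for a vector $x$, $x(A)=\sum_{n\in A}x_n$.

In the placement phase, user $k$ stores a function $Z_k$ of the library with at most $MF$ bits. In the delivery phase, a demand vector $\vec d\in S_1\times\cdots\times S_K$ is announced, and the server broadcasts a function $X_{\vec d}$ of the library with at most $RF$ bits. Every user must recover $W_{d_k}$ without error from $Z_k$, $X_{\vec d}$, and $\vec d$. We call $R$ the peak rate. Sizes and entropies are normalized by $F$.

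\begin{definition}
A scheme is selfish if $Z_k$ is a function of $W_{S_k}$ for every $k$. The infimum of the peak rate over all $F$ and all schemes is $R^*(M)$. The infimum over all $F$ and all selfish schemes is $\Rs(M)$.
\end{definition}

\begin{definition}
For $0\le\epsilon\le1$, the price of selfishness is
\begin{equation}
\Pi(K,M,\epsilon)=\sup\frac{\Rs((1+\epsilon)M)}{R^*(M)},
\end{equation}
where the supremum is over all libraries and demand sets with at most $K$ users and $R^*(M)>0$.
\end{definition}

Throughout, $\kappa=\min\{K,M,1/\epsilon\}$ with $1/0=\infty$, and $\log^+x=\log_2\max\{1,x\}$.

\subsection{A Linear Program from Regenerating Codes}

Give each file $n$ a \emph{price} $\mu_n\ge0$, which represents the helper data broadcast from that file. Give each user $k$ a unicast rate $u_k\ge0$.

\begin{definition}
$\Lambda(M)$ is the minimum of $\sum_n\mu_n+\sum_ku_k$ subject to
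\begin{equation}\label{eq:lp}
\sum_{i=1}^{\ell}\left(1-u_k-i\mu_{n_i}\right)\le M
\end{equation}
for every user $k$ and every nonempty list $(n_1,\ldots,n_\ell)$ of distinct files in $S_k$.
\end{definition}

Fix a user $k$. Let $\nu_1\le\nu_2\le\cdots$ be the prices of its files and let $P_i=\nu_1+\cdots+\nu_i$, with $P_0=0$. Among lists of length $\ell$, the left side of Eq.~\eqref{eq:lp} is maximized exactly by those that contain $\ell$ cheapest files in nonincreasing order of price. The maximum is $\sum_{i\le\ell}(1-u_k-P_i)$. Hence the constraints of user $k$ are equivalent to
\begin{equation}\label{eq:regen}
\sum_{i=1}^{|S_k|}\min\{1,u_k+P_i\}\ge|S_k|-M.
\end{equation}
This has the form of the cut-set bound for a regenerating code~\cite{dimakis} that stores $|S_k|-M$ units on nodes of unit size.

We will use the following estimate twice. If $\theta>0$ and $\nu_i\le\theta$ for all $i\le\ell$, then
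\begin{equation}\label{eq:quad}
\sum_{i\le\ell}P_i\ge\frac{P_\ell(P_\ell+\theta)}{2\theta}.
\end{equation}
It follows by summing the identity $2\theta P_i-P_i(P_i+\theta)+P_{i-1}(P_{i-1}+\theta)=(\theta-\nu_i)(2P_i-\nu_i)$, whose right side is nonnegative.

\subsection{Standard Tools}
\label{s-tools}

\emph{Chain rule.} Since the files are independent, $I(W_n;T|W_C)=1-H(W_n|T,W_C)$ for any random variable $T$ and $n\notin C$. This quantity is nondecreasing in $C$. Given a total order $\prec$ on the files, let $x^T_n=I(W_n;T|W_{\{m:m\prec n\}})$. Then
\begin{equation}\label{eq:chain}
x^T([N])\le H(T),\qquad I(W_A;T|W_C)\le x^T(A)
\end{equation}
whenever every file in $C$ precedes every file in $A$.

\emph{Rounding.} Let $z$ be a real matrix, and order the entries of each row and of each column in any way. Consider the matrices in which every entry, every initial sum of a row, and every initial sum of a column lies between the floor and the ceiling of the same quantity for $z$. They form a polytope with integer vertices, because the incidence matrix of a union of two laminar families is totally unimodular~\cite[Ch.~41]{schrijver}.

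\emph{Polymatroids.} Let $\rho$ be a nondecreasing submodular function on the subsets of $[N]$ with $\rho(\emptyset)=0$. Call $x\ge0$ feasible if $x(C)\le\rho(C)$ for all $C$, and a base if in addition $x([N])=\rho([N])$. Every feasible vector is dominated coordinatewise by a base~\cite[Ch.~44]{schrijver}.

\section{Proposed Schemes}
\label{s-schemes}

The first scheme suits files that send much helper data and the second suits files that send little. The third combines them. All parameters are rational, $F$ is chosen so that all packets have integer length, and sums of packets are bitwise XORs.

\subsection{Scheme 1: Shifted parities}

Each file has a helper fraction $\beta_n\in[0,1]$. Each participating user $k$ has a set $U_k\subseteq S_k$ with $\gamma_k=\min_{n\in U_k}\beta_n>0$. Choose $L$ so that every $\beta_nL$ is an integer. Split each file into equal packets $W_n(g)$ indexed by $g\in\mathbb{Z}_L^{K\times N}$, and let $e_{k,n}$ denote the unit vectors. User $k$ stores
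\begin{equation}\label{eq:zig}
\sum_{n\in U_k}W_n(g+i\gamma_kL\,e_{k,n})\qquad\text{for all $g$ and $1\le i\le\lceil1/\gamma_k\rceil-1$}.
\end{equation}

Given $\vec d$, define the phase $\phi(g)=\sum_kg_{k,d_k}\in\mathbb{Z}_L$. The server sends $W_n(g)$ whenever $\phi(g)\in\{0,\ldots,\beta_nL-1\}$.

Suppose that $d_k\in U_k$ and take $g$ with $\phi(g)\in\{0,\ldots,\gamma_kL-1\}$. A shift along $e_{k,n}$ changes the phase only if $n=d_k$. So all the terms of Eq.~\eqref{eq:zig} with $n\ne d_k$ have been sent, and user $k$ can solve for the remaining one. For each $i$ it obtains all the packets of $W_{d_k}$ with phase in $\{i\gamma_kL,\ldots,(i+1)\gamma_kL-1\}$ modulo $L$. The packets for $i=0$ were sent directly, so it has the whole file. It used only the transmissions of the files in $U_k$.

\begin{itemize}
\item Cache size of user $k$: $\lceil1/\gamma_k\rceil-1$, which is less than $1/\gamma_k$.
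\item Peak rate: $\sum_n\beta_n$.
\end{itemize}

\subsection{Scheme 2: Pairwise parities}

Each file has a parameter $\beta_n\ge0$. Each participating user has a set $V_k\subseteq S_k$ and a unicast rate $u_k$ with $u_k+\beta(V_k)\le3/4$. Choose $L$ so that all $\beta_nL$ and $u_kL$ are integers, and split each file into equal packets indexed by $y\in[L]^K$. We call $y_k$ the label of the packet for user $k$.

For each $n\in V_k$, user $k$ selects disjoint sets of labels: one of size $u_kL$, and one of size $\min\{\beta_n,\beta_m\}L$ for every $m\in V_k$, including $m=n$. The packets of $W_n$ with these labels form the unicast piece and the pieces $(n,m)$, respectively. The user stores all the other packets of $W_n$, which account for at least $L/4$ labels. For each pair $n\ne m$ in $V_k$, it also stores the sum of pieces $(n,m)$ and $(m,n)$.

If $d_k\in V_k$, the user can decode from the unicast piece of $W_{d_k}$, which is sent directly, and the pieces $(n,d_k)$ for $n\in V_k$. It remains to deliver the latter to all the users together.

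Fix a file $n$ with $\beta_n>0$ and let $s=\lfloor1/(4\beta_n)\rfloor+1$. A user that needs a piece of $W_n$ needs at most $\beta_nL$ labels, and it stores at least $(s-1)\beta_nL$ labels. Let $\psi_k$ be a permutation of $[L]$, with $\psi_k^s$ the identity, that cyclically moves the needed labels through $s-1$ disjoint sets of stored labels. For the other users let $\psi_k$ be the identity. Let $\psi=(\psi_1,\ldots,\psi_K)$ act on $[L]^K$. Cut each packet into $s$ equal parts $W_n(y,c)$ and send
\begin{equation}
\sum_{c=0}^{s-1}W_n(\psi^cy,c)\qquad\text{for all }y\in[L]^K.
\end{equation}
Every part appears in one sum. If a user needs that part, it stores the other $s-1$ terms. The rate for this file is $1/s\le4\beta_n$.

\begin{itemize}
\item Cache size of user $k$: $|V_k|(1-u_k)-\sum_{n,m\in V_k,\,n\le m}\min\{\beta_n,\beta_m\}$.
\item Peak rate: at most $4\sum_n\beta_n+\sum_ku_k$.
\end{itemize}

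\subsection{Scheme 3: Split by price}

Take a rational feasible point $(\mu,u)$ of the linear program. A user with $u_k>1/12$ stores nothing and receives its whole file. For any other user, let $a\ge0$ be the largest index with $P_a\le1/3$. Let $V_k$ consist of $a$ cheapest files of $S_k$, and let $U_k=S_k\setminus V_k$. Run Scheme~2 with $\beta_n=2\mu_n$, which is allowed because $u_k+2P_a\le3/4$. Also run Scheme~1 with $\beta_n=\min\{1,21\mu_n\}$.

\begin{theorem}\label{thm:ach}
For arbitrary demand sets and every $M\ge0$, $\Rs(M)\le29\,\Lambda(M)$.
\end{theorem}

\begin{proof}
Scheme~3 is selfish and its rate is at most $(8+21)\sum_n\mu_n+12\sum_ku_k$. By feasibility, the memory that user $k$ spends on Scheme~2 is
\begin{equation}
\sum_{i\le a}(1-u_k-2P_i)\le M-\sum_{i\le a}P_i.
\end{equation}
If $U_k$ is empty, nothing else is stored. Otherwise let $\theta=\nu_{a+1}$, so that $P_a+\theta>1/3$ and $\theta>0$. If $\theta\ge1/21$, Scheme~1 needs no memory. If $\theta<1/21$, it needs less than $1/(21\theta)$, and Eq.~\eqref{eq:quad} gives
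\begin{equation}
\sum_{i\le a}P_i\ge\frac1{2\theta}\Big(\frac13-\frac1{21}\Big)\frac13=\frac1{21\theta}.
\end{equation}
The cache size is therefore at most $M$. Increasing the variables preserves feasibility, so rational feasible points approach the value $\Lambda(M)$.
\end{proof}

\section{Lower Bounds of Peak Rate}
\label{s-lower}

This section turns the dual of the linear program into two converse bounds. One holds for all schemes, and a stronger one holds for selfish schemes.

\subsection{Packings}

\begin{definition}
A packing consists of a total order $\prec$ on the files, sets $A_k\subseteq S_k$, and weights $\lambda_k\ge0$ such that
\begin{equation}\label{eq:pack}
\sum_{k:\,n\in A_k}\lambda_k\rk_k(n)\le1\qquad\text{for every file }n,
\end{equation}
where $\rk_k(n)=|\{m\in A_k:m\preceq n\}|$ is the rank of $n$ in $A_k$.
\end{definition}

Applying Eq.~\eqref{eq:pack} to the last file of $A_k$ shows that $\lambda_k|A_k|\le1$. Replacing the sets $A_k$ by subsets gives another packing. Users of weight zero will be ignored.

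Given an optimal point $(\mu,u)$, call a set $A\subseteq S_k$ of size $\ell\ge1$ \emph{tight} if it consists of $\ell$ cheapest files of $S_k$ and
\begin{equation}\label{eq:tight}
\sum_{i\le\ell}(1-u_k-P_i)=M.
\end{equation}

\begin{lemma}\label{lem:dual}
For every optimal point $(\mu,u)$ there is a packing such that $\mu$ is nonincreasing along $\prec$, every user of positive weight has a tight set with $|A_k|>M$, and
\begin{equation}
\sum_k\lambda_k(|A_k|-M)\ge\Lambda(M)/4.
\end{equation}
\end{lemma}

\begin{proof}
The proof is in the Appendix.
\end{proof}

Given a scheme with cache size $M$, call user $k$ \emph{long} if $|A_k|\ge4M$ and \emph{short} otherwise. An ordinary cut-set bound handles the long users.

\begin{lemma}\label{lem:long}
For any packing and any scheme with cache size $M$ and rate $R$, $\sum_{k\text{ long}}\lambda_k|A_k|\le10R$.
\end{lemma}

\begin{proof}
Let $v=\lfloor2M\rfloor+1$. Choose a maximal collection of long users together with pairwise disjoint $v$-subsets of their sets $A_k$. Let $s$ be the number of chosen users and $U$ the union of the subsets. Their caches and $v$ broadcasts determine $W_U$. Hence $sv\le sM+vR$, and $s\le2R$.

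By maximality, any other long user has at most $v-1\le2M$ files of $A_k$ outside $U$. So $b_k=|A_k\cap U|$ satisfies $b_k\ge|A_k|/2$ and $b_k+1\ge v$. Summing Eq.~\eqref{eq:pack} over $U$ gives $\sum_k\lambda_kb_k(b_k+1)/2\le sv$. These users thus contribute at most $4s$, and the chosen users contribute at most $s$.
\end{proof}

\subsection{Unrestricted Placement}

\begin{theorem}\label{thm:general}
For arbitrary demand sets, $M\ge0$, and $0\le\epsilon\le1$,
\begin{equation}
\Lambda((1+\epsilon)M)\le8\,(10+\log^+\kappa)\,R^*(M).
\end{equation}
\end{theorem}

\begin{proof}
Fix a scheme with cache size $M$ and rate $R$. Take the packing that Lemma~\ref{lem:dual} gives for cache size $(1+\epsilon)M$. The short users have $(1+\epsilon)M<|A_k|<4M$. If there are none, Lemma~\ref{lem:long} finishes the proof. Otherwise $M>0$, and their weights are below $1/M$.

Let $q=\lfloor\epsilon M\rfloor+1$. For $j\ge0$ with $2^jq<4M$, let $A_{k,j}$ be the files of $A_k$ with rank in $[2^jq,2^{j+1}q)$, and let $A_{k,<j}$ be the union of the earlier such blocks. Let $X_i$ be the broadcast sent when every user requests its file of rank $i$, or an arbitrary file if it has none. Put $T_j=(X_i)_{i<2^{j+1}q}$. These tuples are nested and $(Z_k,T_j)$ determines $W_{A_{k,j}}$, so
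\begin{equation}
M\ge\sum_jI(Z_k;W_{A_{k,j}}|T_j,W_{A_{k,<j}})=\sum_jH(W_{A_{k,j}}|T_j,W_{A_{k,<j}}).
\end{equation}
The blocks of a short user omit only $q-1\le\epsilon M$ files. By Eq.~\eqref{eq:chain},
\begin{equation}
|A_k|-(1+\epsilon)M\le\sum_jx^{T_j}(A_{k,j}).
\end{equation}
For each file $n$, the short users with $n\in A_{k,j}$ have total weight at most $\min\{1/(2^jq),K/M\}$. Since $H(T_j)\le2^{j+1}qR$, we obtain
\begin{equation}
\sum_{k\text{ short}}\lambda_k\big(|A_k|-(1+\epsilon)M\big)\le2R\sum_j\min\{1,2^jqK/M\}.
\end{equation}
The last sum has at most $3+\log^+\min\{M,1/\epsilon\}$ terms. Moreover, its terms with $2^jq\le M/K$ add up to at most $2$, and there are at most $3+\log_2K$ others. It is therefore at most $5+\log^+\kappa$. Adding Lemma~\ref{lem:long} gives $\Lambda((1+\epsilon)M)/4\le(20+2\log^+\kappa)R$.
\end{proof}

\subsection{Selfish Placement}

The preceding proof pays for every dyadic block separately. For selfish caches, the next lemma pays only once for all of them.

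\begin{lemma}\label{lem:core}
Consider a packing with sets $B_k$ such that every file of $S_k\setminus B_k$ precedes every file of $B_k$. For a selfish scheme with rate $R$, let
\begin{equation}\label{eq:D}
D_k=H(W_{B_k}|Z_k,W_{S_k\setminus B_k})=|B_k|-H(Z_k|W_{S_k\setminus B_k}).
\end{equation}
Then $\sum_k\lambda_kD_k\le400R$.
\end{lemma}

\begin{proof}
The proof is in the Appendix.
\end{proof}

A tight set may violate the hypothesis of Lemma~\ref{lem:core}, because it may contain only some of the user's files with a given price. Most of the next proof deals with this case.

\begin{theorem}\label{thm:selfish}
For arbitrary demand sets and every $M\ge0$, $\Lambda(M)\le5300\,\Rs(M)$.
\end{theorem}

\begin{proof}
Fix a selfish scheme with cache size $M$ and rate $R$, an optimal point $(\mu,u)$, and the packing from Lemma~\ref{lem:dual}. Write $\Delta_k=|A_k|-M>0$. For a short user, let $\theta_k$ be the highest price in $A_k$. If $A_k$ contains all the files of $S_k$ with price $\theta_k$, let $B_k=A_k$. Otherwise let $B_k=\{n\in S_k:\mu_n<\theta_k\}$. For long users let $B_k=\emptyset$. Prices are nonincreasing along $\prec$, so Lemma~\ref{lem:core} applies to these sets.

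Let $p_k=|A_k\setminus B_k|$. By Eq.~\eqref{eq:D}, $D_k\ge\Delta_k-p_k$. Thus $\Delta_k\le2D_k$ for every short user with $p_k\le\Delta_k/2$. Call the other short users \emph{critical}.

\emph{Step 1: the scale of a critical user.} Let $\ell=|A_k|$. Since $p_k>0$, we have $\nu_{\ell+1}=\theta_k$. Eq.~\eqref{eq:tight} gives $1-u_k\ge M/\ell>1/4$ and $\Delta_k\ge\sum_{i\le\ell}P_i$. The sum in Eq.~\eqref{eq:tight} cannot increase when a term is added or removed, so
\begin{equation}
P_\ell\le1-u_k\le P_\ell+\theta_k.
\end{equation}
It follows that $P_\ell+\theta_k>1/4$, $\theta_k>0$, and $p_k\theta_k\le1$. Since $P_\ell\ge\theta_k$, we also have $P_\ell>1/8$. Eq.~\eqref{eq:quad} now yields $\Delta_k\ge1/(64\theta_k)$. Let $L_k$ be the least power of two that is at least $1/\theta_k$. Then $p_k\le L_k\le128\Delta_k$.

Let $C_k$ be $A_k\setminus B_k$ without its first $\lfloor\Delta_k/2\rfloor$ files. Every file of $B_k\cup C_k$ has rank above $\Delta_k/2$ in $A_k$. Therefore
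\begin{equation}\label{eq:critload}
|B_k|+|C_k|-M\ge\frac{\Delta_k}2,\qquad\sum_{k\text{ critical}:\ n\in B_k\cup C_k}\lambda_kL_k\le256\quad\text{for all }n.
\end{equation}

\emph{Step 2: one vector for all the scales.} Let $L^*=\max_kL_k$. Choose a sequence of $L^*$ demand vectors as follows. When the sequence is cut into consecutive groups of length $L_k$, critical user $k$ requests every file of $C_k$ in every group. This is possible because $|C_k|\le L_k$. For a power of two $L\le L^*$, let $\E_L$ denote the average over the $L^*/L$ groups $T$ of $L$ consecutive broadcasts. For $V\subseteq[N]$, define
\begin{equation}
\rho_{L,V}(C)=\frac1L\,\E_L\,H\big(T\,\big|\,W_{[N]\setminus(C\cap V)}\big).
\end{equation}
As a function of $C$, it is nondecreasing, vanishes at $\emptyset$, and is at most $R$. It is submodular because $H(T|W_Y)=H(T,W_Y)-|Y|$. It does not decrease when $V$ grows or, by subadditivity of entropy, when $L$ is halved.

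For critical $k$, let $V_k^-=\{n:\mu_n<\theta_k\}$ and $V_k^+=\{n:\mu_n\le\theta_k\}$. As $\theta_k$ increases, these sets grow and $L_k$ does not increase. So the functions $\rho_{L_k,V_k^\pm}$ form a pointwise nondecreasing chain. Take a base of the first, extend it to a base of the second, and continue. The final vector $\pi$ satisfies $\pi([N])\le R$ and dominates a base of every function in the chain. For each such function and each $C\subseteq V$,
\begin{equation}\label{eq:pi}
\pi(C)\ge\rho_{L,V}([N])-\rho_{L,V}([N]\setminus C)=\frac1L\,\E_L\,I(W_C;T|W_{[N]\setminus V}).
\end{equation}

\emph{Step 3: the cache of a critical user.} Let $T$ be a group of $L_k$ broadcasts. Put $G=[N]\setminus V_k^+$ and $G'=[N]\setminus V_k^-$. Then
\begin{equation}
M\ge H(Z_k|T,W_G)=I(Z_k;W_{G'}|T,W_G)+H(Z_k|T,W_{G'}).
\end{equation}
Since $C_k\subseteq G'\setminus G$ and $(Z_k,T)$ determines $W_{C_k}$, the first term is at least $|C_k|-I(W_{C_k};T|W_G)$. Since $Z_k$ is a function of $W_{S_k}$ and $S_k\setminus G'=B_k$, the second term is
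\begin{equation}
H(Z_k|W_{G'})-I(Z_k;T|W_{G'})\ge|B_k|-D_k-I(W_{B_k};T|W_{G'}).
\end{equation}
Averaging over $T$ and using Eqs.~\eqref{eq:critload} and~\eqref{eq:pi} gives $\Delta_k/2\le D_k+L_k\,\pi(B_k\cup C_k)$.

Finally, we add the contributions of all the users. By Lemmas~\ref{lem:long} and~\ref{lem:core} and Eq.~\eqref{eq:critload},
\begin{equation}
\frac{\Lambda(M)}4\le\sum_k\lambda_k\Delta_k\le10R+2\cdot400R+2\cdot256R=1322R,
\end{equation}
which proves the theorem.
\end{proof}

\section{Results}
\label{s-results}

This section first characterizes the selfish rate and then compares it with the unrestricted rate. Table~\ref{tab:summary} collects the conclusions.

\subsection{The Optimal Selfish Rate}

\begin{theorem}\label{thm:main1}
For any number of users and files, arbitrary demand sets, and any common cache size $M\ge0$, the optimal selfish peak rate satisfies
\begin{equation}
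\frac{\Lambda(M)}{5300}\le\Rs(M)\le29\,\Lambda(M).
\end{equation}
The upper bound is achieved by linear schemes in which no transmission combines different files.
\end{theorem}

\begin{proof}
Combine Theorems~\ref{thm:ach} and~\ref{thm:selfish}.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:general} with $\epsilon=0$, the same linear program also determines the unrestricted rate $R^*(M)$ within a factor of $O(\log(2+\min\{K,M\}))$.
\end{remark}

\subsection{Peak Rate Comparison}

\begin{theorem}\label{thm:main2}
There are universal constants $c_1,c_2>0$ such that, for all $K\ge1$, $M\ge0$, and $0\le\epsilon\le1$,
\begin{equation}
c_1\log\big(2+\min\{K,M,1/\epsilon\}\big)\le\Pi(K,M,\epsilon)\le c_2\log\big(2+\min\{K,M,1/\epsilon\}\big).
\end{equation}
\end{theorem}

\begin{proof}
Theorems~\ref{thm:ach} and~\ref{thm:general} give $\Pi\le232(10+\log^+\kappa)$. A single user with $N$ files has $R^*(M)=\Rs(M)=1-M/N$, so letting $N\to\infty$ shows that $\Pi\ge1$. It remains to prove that $\Pi=\Omega(J)$ for every integer $J\ge1$ with $8\cdot32^J\le\kappa$.

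We build a system with $J$ levels whose signals can be superposed. A user cancels the higher levels with files from its FDS, and the lower levels with a few undesired segments.

\emph{The system.} Let $c=\lfloor M/(2\cdot32^J)\rfloor\ge4$. For $j\in[J]$, define
\begin{equation}
r_j=c\,8^J4^j,\qquad\omega_j=\frac{2^j}{c\,64^J},\qquad\delta_j=\frac{c\,32^j}{16}.
\end{equation}
Then $r_j\omega_j=8^{j-J}$, $r_j^2\omega_j=c\,32^j$, and $2r_J\le M<4r_J$.

Partition $[0,1)$ into intervals of length $\omega_j$, and create one file of level $j$ for each. Also partition $[0,1)$ into intervals of length $8^{j-J}$, and create one class of $4^{J-j}$ users of level $j$ for each. Every class interval is a union of file intervals of any given level. There are $32^{J-j}$ users of level $j$, and fewer than $K$ in total.

Consider a user of level $j$ with interval $I$. Its FDS contains the files of levels $i\ge j$ whose intervals lie in $I$. There are $r_j2^{j-i}$ such files of level $i$, and fewer than $2r_j\le M$ in total. Add files that no other user can request, until $|S_k|=\lfloor M\rfloor+\delta_j$.

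\emph{An unrestricted scheme with rate $1$.} From every file of level $j$, set aside a segment of size $r_j\omega_j/2$. Apply Scheme~1 to these segments with helper fraction $2/r_j$. Each user of level $j$ takes its $r_j$ segments of level $j$ as $U_k$. Every file of level $j$ then produces a signal of length $\omega_j$, which we place on the interval of that file. This gives a string of length $1$ for each level. The server sends the XOR of the $J$ strings.

A user of level $j$ with interval $I$ stores its whole FDS except for its $r_j$ segments of level $j$, whose total size is $c\,32^j/2$. It stores its Scheme~1 parities, which take at most $c\,32^j/4$. It also stores the segments of all files of levels $i<j$ whose intervals lie in $I$. These take
\begin{equation}
\sum_{i<j}\frac{r_j\omega_j}{\omega_i}\cdot\frac{r_i\omega_i}2\le\frac{r_j^2\omega_j}6=\frac{c\,32^j}6.
\end{equation}
Its cache size is at most $|S_k|-c\,32^j/12\le M$. The user can compute the strings of all the other levels on $I$ and subtract them. It can then decode any of its files of level $j$, and its other files are stored in full. Hence $R^*(M)\le1$. Also $R^*(M)>0$, since $|S_k|>M$.

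\emph{The selfish rate.} Order the files by decreasing level, with the added files last. Let $B_k=S_k$ and $\lambda_k=1/(8r_J)$. An added file has one user, and its rank is at most $M+\delta_J<8r_J$. A file of level $i$ belongs to one class of each level $j\le i$, where its rank is at most $2r_j2^{j-i}$. For this file, the left side of Eq.~\eqref{eq:pack} is at most
\begin{equation}
\sum_{j\le i}4^{J-j}\,\frac{2r_j2^{j-i}}{8r_J}\le\frac12.
\end{equation}
So this is a packing. With selfish caches of size $(1+\epsilon)M$, a user of level $j$ has $D_k\ge\delta_j-1-\epsilon M\ge\delta_j/2$. Here we used $\epsilon M\le c/2$, $c\ge4$, and $\delta_j\ge2c$. Lemma~\ref{lem:core} yields
\begin{equation}
400\,\Rs((1+\epsilon)M)\ge\sum_{j=1}^J32^{J-j}\,\frac{\delta_j/2}{8r_J}=\frac J{256},
\end{equation}
which completes the proof.
\end{proof}

In particular, any fixed percentage of extra memory makes selfish placement order optimal for all demand sets. For regular demand sets, no extra memory is needed.

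\begin{theorem}\label{thm:regular}
Suppose that every demand set has $r$ files and that all files belong to the same number of demand sets. For $0\le M\le r$, let $\Phi=(1-M/r)\min\{K,N/(M+1)\}$. Then
\begin{equation}
\Phi/8\le R^*(M)\le\Rs(M)\le58\,\Phi.
\end{equation}
\end{theorem}

\begin{proof}
The point with $\mu=0$ and $u_k=1-M/r$ is feasible. So is the point with $u=0$ and $\mu_n=2(1-M/r)/(M+1)$, because $\ell-M\le\ell(1-M/r)\le\mu_n\ell(\ell+1)/2$ for $M<\ell\le r$. Thus $\Lambda(M)\le2\Phi$, and Theorem~\ref{thm:ach} gives the upper bound.

For the lower bound, let $\ell=\min\{r,\lfloor2M\rfloor+1\}$. Round the matrix with entries $\ell/r$ for $n\in S_k$, and zero elsewhere, as in Section~\ref{s-tools}. This gives $\ell$-subsets $A_k\subseteq S_k$ such that each file lies in at most $\lceil K\ell/N\rceil$ of them. Let $T$ consist of $\ell$ broadcasts in which every user requests all of $A_k$. Then $\ell-M\le I(W_{A_k};T)\le x^T(A_k)$. Summing over $k$ gives $K(\ell-M)\le\lceil K\ell/N\rceil\ell R$, so
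\begin{equation}
R\ge\Big(1-\frac M\ell\Big)\min\Big\{K,\frac N{2\ell}\Big\}.
\end{equation}
The claim follows from $1-M/\ell\ge(1-M/r)/2$ and $\ell\le2(M+1)$.
\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|}
\hline
Demand sets & Selfish cache size & Result\\
\hline
Arbitrary & $M$ & $\Rs(M)=\Theta(\Lambda(M))$\\
Arbitrary & $M$ & Worst ratio to $R^*(M)$ is $\Theta(\log(2+\min\{K,M\}))$\\
Arbitrary & $(1+\epsilon)M$ & Worst ratio to $R^*(M)$ is $\Theta(\log(2+\min\{K,M,1/\epsilon\}))$\\
Regular & $M$ & $\Rs(M)\le464\,R^*(M)$\\
\hline
\end{tabular}
\caption{Peak rate of selfish coded placement}
\label{tab:summary}
\end{table}

\section{Numerical Example}
\label{s-example}

The constants above can be very pessimistic. Consider the regular family from~\cite{be}, in which each set of $\alpha$ users has the same number of files that interest exactly those users. Let $t=KM/N$ be an integer between $0$ and $\alpha$. By~\cite[Thm.~1]{be}, selfish uncoded placement requires a rate of at least
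\begin{equation}
\frac{\binom\alpha{t+1}+(K-\alpha)\binom{\alpha-1}t}{\binom\alpha t}.
\end{equation}
MN's scheme, which is not selfish, has rate $(K-t)/(t+1)$. Scheme~1 with $U_k=S_k$ and $\beta_n=1/(\lfloor M\rfloor+1)$ is selfish and has rate below $N/M$. Table~\ref{tab:example} evaluates these expressions. The first grows linearly with $K$, while the other two remain close to each other.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$K$ & Selfish and uncoded (lower bound) & MN's scheme & Scheme 1 (selfish)\\
\hline
20 & 10.67 & 6.00 & $<10$\\
100 & 43.64 & 8.18 & $<10$\\
1000 & 403.96 & 8.91 & $<10$\\
\hline
\end{tabular}
\caption{Peak rates for $\alpha=K/2$ and $M=N/10$}
\label{tab:example}
\end{table}

\section{Conclusion}
\label{s-conclusion}

This paper studied the peak rate of selfish caching with arbitrary demand sets, equal file sizes, and equal cache sizes. Once the placement may be coded, the optimal selfish rate is given within a constant factor by a linear program with one regenerating-code constraint per user. Storing undesired content can still reduce the rate by an unbounded factor. That factor is at most logarithmic in the number of users and in the cache size, and both bounds are attained up to constants.

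The results do not cover the average rate or limits on the number of packets per file. Those questions, and the reduction of the constants, remain open.

\appendix

\subsection{Proof of Lemma~\ref{lem:dual}}

\begin{proof}
By linear programming duality, there are numbers $y_{k,\sigma}\ge0$, one for each user $k$ and list $\sigma$, such that
\begin{equation}\label{eq:dual}
\sum_\sigma|\sigma|\,y_{k,\sigma}\le1\quad\forall k,\qquad
\sum_k\sum_{\sigma\ni n}y_{k,\sigma}\operatorname{pos}_\sigma(n)\le1\quad\forall n,\qquad
\sum_{k,\sigma}y_{k,\sigma}(|\sigma|-M)=\Lambda(M).
\end{equation}
Here $\operatorname{pos}_\sigma(n)$ is the position of $n$ in $\sigma$. By complementary slackness, a list with $y_{k,\sigma}>0$ is a tight set written in nonincreasing order of price. Let $y_k=\sum_\sigma y_{k,\sigma}\le1$, and ignore the users with $y_k=0$. Regard $y_{k,\sigma}/y_k$ as a distribution on lists, and let $z_{k,n}$ be the probability that the list contains $n$. Write $z_k(A)=\sum_{n\in A}z_{k,n}$.

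\emph{Step 1: the tight sets.} Fix a user. The sum in Eq.~\eqref{eq:tight} is concave in $\ell$ and at most $M$, so the sizes of tight sets form an interval $[\ell^-,\ell^+]$. Let $\theta=\nu_{\ell^+}$. If $\ell^-\le\ell^+-2$, the terms $i=\ell^+-1$ and $i=\ell^+$ of that sum both vanish, which forces $\theta=0$. In either case at most $\ell^-$ files of $S_k$ have price below $\theta$. The tight sets are therefore exactly the sets $A$ with
\begin{equation}\label{eq:tightsets}
\{n\in S_k:\mu_n<\theta\}\subseteq A\subseteq\{n\in S_k:\mu_n\le\theta\},\qquad\ell^-\le|A|\le\ell^+.
\end{equation}

\emph{Step 2: the order.} We construct $\prec$ from its end, always placing one of the cheapest remaining files. Let $V$ be the set of files not yet placed, and let $U$ be the set of cheapest files in $V$. For the random list $\sigma$ of user $k$, put $a=|\sigma\cap(V\setminus U)|$ and $b=|\sigma\cap U|$. The positions of the files in $\sigma\cap U$ are distinct and exceed $a$, so their sum is at least $b(a+b+1)/2$.

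By Eq.~\eqref{eq:tightsets}, $b$ is constant if the price of $U$ is below the user's value of $\theta$, and $a=0$ otherwise. Hence $\E[ab]=\E[a]\E[b]$. Since also $\E[b^2]\ge\E[b]^2$, the expected sum of these positions is at least $z_k(U)(z_k(V)+1)/2$. Summing the second inequality of Eq.~\eqref{eq:dual} over $U$ gives
\begin{equation}
\sum_{n\in U}\sum_ky_k\,(z_k(V)+1)\,z_{k,n}\le2|U|.
\end{equation}
Choose $n\in U$ whose inner sum is at most $2$, and place it last among the files of $V$.

Prices are nonincreasing along the resulting order. The numbers $w_{k,n}=y_k(z_k(\{m:m\preceq n\})+1)$ satisfy $\sum_kw_{k,n}z_{k,n}\le2$ for every $n$. They also satisfy $w_{k,n}\le2$, by the first inequality of Eq.~\eqref{eq:dual}.

\emph{Step 3: rounding.} Order each row of $z$ by $\prec$, and column $n$ by nonincreasing $w_{k,n}$. The polytope of Section~\ref{s-tools} contains $z$, so it has an integer vertex $z'$ with $\sum_ky_kz'_k([N])\ge\sum_ky_kz_k([N])$. Let $A_k$ be the support of row $k$ of $z'$. Then $\sum_ky_k(|A_k|-M)\ge\Lambda(M)$.

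Entries of $z$ equal to $0$ or $1$ are unchanged, and each row sum stays in its interval $[\ell^-,\ell^+]$. So $A_k$ is tight, by Eq.~\eqref{eq:tightsets}. The bounds on the initial row sums give $y_k\rk_k(n)\le w_{k,n}$ for $n\in A_k$. The bounds on the initial column sums and summation by parts give
\begin{equation}
\sum_kw_{k,n}z'_{k,n}\le\sum_kw_{k,n}z_{k,n}+\max_kw_{k,n}\le4.
\end{equation}
Thus $\lambda_k=y_k/4$ defines a packing with the required value. Setting $\lambda_k=0$ whenever $|A_k|\le M$ does not reduce that value.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}

The proof draws one random demand vector in which all the dyadic blocks are represented. Each request charges the files that could help to serve it. A few files are charged too heavily, and we condition on them. Their uncertainty is then bounded by repeating the argument on a smaller scale.

\begin{proof}
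Ignore the users with $B_k=\emptyset$. Let $h_k=\lfloor\log_2|B_k|\rfloor$, so that $\lambda_k2^{h_k}\le1$. Let $B_{k,j}$ be the files whose rank in $B_k$ lies in $[2^j,2^{j+1})$. This set is empty for $j>h_k$. For $0\le j\le h_k$, let $E_{k,j}$ be the files of $S_k$ that precede $B_{k,j}$, and define
\begin{equation}
f_{k,j}(Y)=H(W_Y|Z_k,W_{E_{k,j}}).
\end{equation}
For $0<\eta\le1$, let $\Gamma(\eta)$ be the supremum of
\begin{equation}
\sum_k\sum_{j=0}^{h_k}\lambda_k\,\E f_{k,j}(Y_{k,j})
\end{equation}
over all random sets $Y_{k,j}\subseteq S_k$ with $\E|Y_{k,j}|\le\eta2^j$. All random choices in this proof are independent of the library, and entropies are evaluated for fixed outcomes of those choices.

The chain rule gives $D_k=\sum_jf_{k,j}(B_{k,j})$, so $\sum_k\lambda_kD_k\le\Gamma(1)$. Also $\Gamma(\eta)\le2K\eta$, since $f_{k,j}(Y)\le|Y|$. We will show that
\begin{equation}\label{eq:rec}
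\Gamma(\eta)\le\Gamma(\eta/4)+200\sqrt\eta\,R.
\end{equation}
Iterating this inequality gives $\Gamma(1)\le400R$, which is the claim. Fix random sets $Y_{k,j}$ that are admissible for $\eta$.

\emph{Step 1: random demands.} Independently of the other users, user $k$ draws the index $j_k=j\in\{0,\ldots,h_k\}$ with probability $q_{k,j}=\frac142^{-(h_k-j)/2}$. These probabilities add up to less than one, and with the remaining probability it draws no index. Given $j_k=j$, it selects file $n$ with probability $\Pr(n\in Y_{k,j})/(\eta2^j)$, and otherwise selects nothing. A user requests its selected file, or a fixed file of $S_k$ if it has none. Define the weights
\begin{equation}
w_{k,j}=\frac{\eta\lambda_k2^j}{q_{k,j}}\le4\eta\,2^{-(h_k-j)/2}.
\end{equation}

\emph{Step 2: overloaded files.} For $s\ge0$, define the load
\begin{equation}
Q_s(n)=\sum_kw_{k,j_k}\,\mathbf 1\{n\in B_{k,j_k+s}\},
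\end{equation}
where users without an index contribute zero. It depends on the indices but not on the selected files. Its terms are independent. Each is at most $b_s=4\eta2^{-s/2}$, since a nonzero term requires $j_k+s\le h_k$. By Eq.~\eqref{eq:pack},
\begin{equation}
\E\,Q_s(n)=\eta\sum_{k,j}\lambda_k2^j\,\mathbf 1\{n\in B_{k,j+s}\}\le\eta2^{-s}.
\end{equation}
The second moment of $Q_s(n)$, and of any of its partial sums, is therefore at most $\eta^22^{-2s}+b_s\eta2^{-s}\le5\eta^22^{-3s/2}$.

Let $\tau_s=15\sqrt\eta\,2^{-s/8}$, and define the nested sets $O_0\supseteq O_1\supseteq\cdots$ by
\begin{equation}
O_s=\{n:\ Q_{s'}(n)>\tau_{s'}+b_{s'}\text{ for some }s'\ge s\}.
\end{equation}
User $k$ contributes at most $b_{s'}$ to $Q_{s'}(n)$, and the rest of the sum is independent of $j_k$. Markov's inequality, applied to the square of the rest, gives
\begin{equation}
\Pr(n\in O_s\mid j_k=j)\le\sum_{s'\ge s}\frac{5\eta^22^{-3s'/2}}{\tau_{s'}^2}=\frac\eta{45}\sum_{s'\ge s}2^{-5s'/4}\le\frac\eta{26}\,2^{-5s/4}.
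\end{equation}
For a user with an index, let $Y'_k=\bigcup_{s\ge0}(B_{k,j_k+s}\cap O_s)$. Then
\begin{equation}\label{eq:small}
\E\big[|Y'_k|\ \big|\ j_k=j\big]\le\frac{\eta2^j}{26}\sum_{s\ge0}2^{-s/4}\le\frac\eta4\,2^j.
\end{equation}

\emph{Step 3: one broadcast.} Fix all the random choices, and let $X$ be the resulting broadcast. Put
\begin{equation}
x_s(m)=I\big(W_m;X\,\big|\,W_{O_s\cup\{n:\,n\prec m\}}\big).
\end{equation}
By the chain rule, $\sum_{m\notin O_s}x_s(m)\le R$ for every $s$.

Suppose that user $k$ has index $j$ and selected file $n$. Its cache is a function of $W_{S_k}$, and $(Z_k,X)$ determines $W_n$. Hence
\begin{equation}\label{eq:one}
H(W_n|Z_k,W_{E_{k,j}\cup Y'_k})\le I(W_{S_k};X|W_{E_{k,j}\cup Y'_k})\le\sum_{s\ge0}\ \sum_{m\in B_{k,j+s}\setminus O_s}x_s(m).
\end{equation}
To verify the second inequality, expand the mutual information along $\prec$. Consider the term of a file $m\in B_{k,j+s}\setminus O_s$. Each file in its conditioning either precedes $m$ or lies in $B_{k,j+s'}\cap O_{s'}\subseteq O_s$ for some $s'\ge s$. By the monotonicity noted in Section~\ref{s-tools}, that term is at most $x_s(m)$.

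Multiply Eq.~\eqref{eq:one} by $w_{k,j}$ and sum over the users that selected a file. The right side is at most
\begin{equation}\label{eq:cost}
\sum_{s\ge0}\sum_{m\notin O_s}Q_s(m)\,x_s(m)\le R\sum_{s\ge0}(\tau_s+b_s)\le200\sqrt\eta\,R.
\end{equation}

\emph{Step 4: averaging.} Let $Y'_{k,j}$ have the distribution of $Y'_k$ given $j_k=j$, and let it be independent of $Y_{k,j}$. Given $j_k=j$, the selected file is independent of $Y'_k$. Taking the expectation of the weighted sum bounded in Eq.~\eqref{eq:cost} therefore gives
\begin{equation}
\sum_{k,j}\lambda_k\,\E\sum_{n\in Y_{k,j}}H\big(W_n\,\big|\,Z_k,W_{E_{k,j}\cup Y'_{k,j}}\big)\le200\sqrt\eta\,R.
\end{equation}
The inner sum is at least $f_{k,j}(Y_{k,j})-f_{k,j}(Y'_{k,j})$. By Eq.~\eqref{eq:small}, the sets $Y'_{k,j}$ are admissible for $\eta/4$. This proves Eq.~\eqref{eq:rec}.
\end{proof}

\end{document}
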